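# The Rate of Log-Concave Maximum Likelihood Estimation under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the data are not log-concave, the log-concave maximum likelihood estimator converges to the log-concave projection of the sampling distribution. Barber and Samworth (2021) bounded the rate of this convergence for distributions on $\mathbb R^d$ with a finite $q$-th moment, and left a gap in the exponent for $d\ge2$. We close the gap for every $d$ and every $q>1$. Up to logarithmic factors, the worst-case squared Hellinger error is $n^{-1/\kappa}$, where
$$\kappa=\max\Big\{\frac{d+1}{2},\ \frac{2q}{q-1},\ \frac d2+\frac1{q-1}\Big\},$$
and no estimator does better. In particular, for $d\ge5$, three moments suffice to obtain the same exponent as for log-concave data. The last term of $\kappa$ is a new regime, in which the known lower bound is not tight. The proof adapts a calibration argument introduced by Mohri and Muñoz Medina for learning reserve prices in auctions.

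## 1 Introduction

Log-concavity is one of the most widely used shape constraints in density estimation. It covers many standard families and is preserved by affine maps and marginalization. It also admits a maximum likelihood estimator (MLE) with no tuning parameter (Cule, Samworth and Stewart, 2010).

The estimator is well understood when the $n$ observations are drawn from a log-concave density on $\mathbb R^d$. Its squared Hellinger error is then of order $n^{-4/5}$ for $d=1$ (Doss and Wellner, 2016; Kim and Samworth, 2016). For $d\ge2$ the order is $n^{-2/(d+1)}$ up to logarithms. This was proved by Kim and Samworth (2016) for $d\le 3$ and by Kur, Dagan and Rakhlin (2019) for $d\ge4$; see also Carpenter et al. (2018) and Han (2021). These proofs use the fact that the sampling distribution puts little mass near the boundary of any convex set.

Real data need not be log-concave, or even have a density. The MLE then converges to the *log-concave projection* of the sampling distribution, the log-concave density with the largest expected log-likelihood (Cule and Samworth, 2010; Dümbgen, Samworth and Schuhmacher, 2011). The work closest to ours is that of Barber and Samworth (2021), who studied the speed of this convergence under a $q$-th moment assumption. They showed that the worst-case squared Hellinger error of the MLE lies, up to logarithms, between
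$$n^{-\min\{\frac{2}{d+1},\,\frac{q-1}{2q}\}}\qquad\text{and}\qquad n^{-\min\{\frac1{2d},\,\frac{q-1}{2q}\}}.$$
The bounds agree for $d=1$. They left open the gap for $d\ge2$, where the exponents can differ by a factor approaching four. We know of no later improvement of either bound.

We prove that the rate is $n^{-1/\kappa}$, with
$$\kappa=\max\Big\{\frac{d+1}{2},\ \frac{2q}{q-1},\ \frac d2+\frac1{q-1}\Big\}.\tag{1}$$
The lower bound of Barber and Samworth is therefore tight when $q\ge3$ or $d\le5$. When $d\ge6$ and $1+\frac2{d-4}<q<3$, the third term dominates and neither of their bounds is tight. For $d=8$ and $q=2$, for instance, their bounds are $n^{-2/9}$ and $n^{-1/16}$, and the rate is $n^{-1/5}$.

Our approach comes from auction theory. The loss of a reserve price jumps when the price passes the highest bid. Mohri and Muñoz Medina (2016) replaced this jump with a ramp of slope $1/\gamma$ lying *below* the loss. They then compared the minimizer of this surrogate with its own rescalings, and deduced that the ramp contributes only $O(\gamma)$ to the expected loss, whatever the distribution. Optimality thus supplies a regularity property that would otherwise have to be assumed. (Uniform price discounts have a longer history in mechanism design; see Hart and Nisan, 2025.)

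The log-loss of a log-concave density has a similar jump at the edge of its support. We show that the same comparison, made at every scale and for approximate minimizers, can replace the boundary-mass property used in the well-specified case. Barber and Samworth also smooth the log-density, but at a single scale, and they control the sampling error through the Wasserstein distance. We use the calibration inequality to control the variances in a one-sided chaining argument. Chaining over outer approximations of convex level sets already appears in Kur, Dagan and Rakhlin (2019).

Section 2 formulates the problem. Section 3 defines the surrogate, proves that it is calibrated, and derives the upper bound. Section 4 gives matching lower bounds that hold for all estimators.

## 2 Log-concave projection problem

We write $|\cdot|$ for the Euclidean norm and $B$ for its closed unit ball. We write $Ph$ for the expectation of a function $h$ under $P$, and $P_n$ for the empirical distribution of $n\ge3$ independent draws from $P$.

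Fix $d\ge1$, $q>1$ and $\epsilon>0$. Following Barber and Samworth, let $\mathcal P=\mathcal P(d,q,\epsilon)$ be the set of laws of random vectors $X\in\mathbb R^d$ such that
$$\mathbb E|X|^q\le1,\qquad \inf_{|\omega|=1}\mathbb E\,|\omega\cdot(X-\mathbb EX)|\ge\epsilon .$$
After rescaling, every distribution with a finite $q$-th moment that is not supported on a hyperplane belongs to such a class.

Let $\mathcal F$ be the set of upper semicontinuous log-concave densities. For $f\in\mathcal F$, define the expected and empirical losses
$$\mathcal L(f)=P(-\log f),\qquad \widehat{\mathcal L}(f)=P_n(-\log f).$$
If a distribution $Q$ has a finite mean and is not supported on a hyperplane, then $Q(-\log f)$ has a finite minimum over $\mathcal F$, attained at a unique density $\psi(Q)$ (Dümbgen, Samworth and Schuhmacher, 2011, Theorem 2.2).

The target is $f^*=\psi(P)$, and we set $\mathcal L^*=\mathcal L(f^*)$. The MLE is $\hat f=\psi(P_n)$, or an arbitrary density if the sample lies in a hyperplane. Error is measured by $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2\le2$.

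Throughout, $c,C,C_0,C_1$ are positive constants depending only on $d,q,\epsilon$, and the first two may change from line to line. We set
$$q'=\frac q{q-1},\qquad \gamma=n^{-1/\kappa},\qquad \Lambda=2\log n.$$
Since $\kappa\ge2q'$, we have
$$n^{-1}\le n^{-1/q'}\le\gamma^2.\tag{2}$$

We will use two standard facts.

**Lemma 1.** *For every $f\in\mathcal F$, $\ d_H^2(f,f^*)\le\mathcal L(f)-\mathcal L^*$.*

*Proof.* Assume $\mathcal L(f)<\infty$. The convex set $\{ff^*>0\}$ has $P$-measure one, so it has nonempty interior and $I=\int\sqrt{ff^*}>0$. The density $\sqrt{ff^*}/I$ is in $\mathcal F$, hence $\mathcal L^*\le\frac12(\mathcal L(f)+\mathcal L^*)+\log I$. Therefore $\mathcal L(f)-\mathcal L^*\ge-2\log I\ge2(1-I)=d_H^2(f,f^*)$. ∎

For $b\ge1$, let $\mathcal F_b=\{f\in\mathcal F: f(x)\le e^{b-|x|/b}\text{ for all }x\}$.

**Lemma 2.** *There is $b=b(d,q,\epsilon)$ such that, for every $P\in\mathcal P$, we have $f^*\in\mathcal F_b$ and $|\mathcal L^*|\le b$. Moreover, with probability at least $1-C\gamma$, $\psi(P_n)$ exists and belongs to $\mathcal F_b$.*

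The proof is in Appendix A. We fix this value of $b$.

## 3 Learning guarantees

**Theorem 3.** *For every $P\in\mathcal P$,*
$$\mathbb E\,d_H^2(\hat f,f^*)\le C\,n^{-1/\kappa}(\log n)^{d+13}.$$

The MLE vanishes outside the convex hull of the sample, so $\mathcal L(\hat f)$ is typically infinite and Lemma 1 says nothing about it. We will instead bound the expected loss of a nearby surrogate density.

### 3.1 Surrogate loss

Fix $f\in\mathcal F_b$ and let $x_0$ be a maximizer of $f$. Since $f$ integrates to one under a fixed integrable envelope, $c\le f(x_0)\le C$. Define
$$V=1+\log\frac{f(x_0)}{f},\qquad Z=\int e^{-V}.$$
Then $V$ is a closed convex function with minimum $V(x_0)=1$, and
$$-\log f=V+\log Z,\qquad c\le Z\le C,\qquad |x|\le C_0V(x)\ \text{ for all }x.\tag{3}$$

We first replace the jumps of $V$ by ramps of slope $1/\gamma$:
$$F(x)=\min_y\ \max\{V(y),\ |x-y|/\gamma\}.$$
The function $F$ is convex and $1/\gamma$-Lipschitz, and $1\le F\le V$. For $t\ge1$, its sublevel sets are $\{F\le t\}=\{V\le t\}+\gamma tB$.

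Let $\mathcal A$ be the set of affine functions $\ell\le F$ such that $\ell(y)=F(y)\le\Lambda$ at some point $y$, which we call a *contact point* of $\ell$. The set $\mathcal A$ is compact and contains the constant $1$. Its elements satisfy $|\nabla\ell|\le1/\gamma$, and their contact points satisfy $|y|\le(C_0+1)\Lambda$.

For $s>0$, rescale each of these functions according to its slope, and define
$$U_s(x)=\max_{\ell\in\mathcal A}\ \frac{\ell(x)}{1+s|\nabla\ell|}.$$
For $s\le1$, let $Z_s=\int e^{-U_s}$ and $g_s=e^{-U_s}/Z_s$. The *surrogate* of $f$ is the density $g_\gamma$. The other values of $s$ provide the competitors with which it will be compared.

**Lemma 4.** *The function $U_s$ is convex, is nonincreasing in $s$, and satisfies $1\le U_s\le F$. In addition:*

*(a) $U_\gamma\le(1+s/\gamma)U_s$, and $U_s(x)\le\max\{1,|x-x_0|/s\}$.*

*(b) If $s\le1$, then $|x|\le C_1U_s(x)$ for all $x$.*

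*(c) If $\gamma\le s\le1$, then $Z\le Z_s\le Z+Cs$. In particular, $d_H^2(f,g_\gamma)\le C\gamma$.*

*Proof.* The first assertions hold because $1\in\mathcal A$, so that only functions with $\ell(x)\ge1$ matter in the maximum. Part (a) follows from $|\nabla\ell|\le1/\gamma$ and $\ell(x)\le1+|\nabla\ell|\,|x-x_0|$.

We next show that
$$\{U_s\le t\}\subseteq\{V\le t\}+(s+\gamma)tB\qquad\text{for }1<t\le\Lambda.\tag{4}$$
This is clear for points with $F(x)\le t$. Suppose $U_s(x)\le t<F(x)$, and let $y$ be the point of $\{F\le t\}$ nearest to $x$. Then $F(y)=t$. Since $t>\min F$, some subgradient of $F$ at $y$ is a positive multiple of $x-y$. The corresponding tangent function $\ell$ belongs to $\mathcal A$, so
$$t+|\nabla\ell|\,|x-y|=\ell(x)\le t(1+s|\nabla\ell|).$$
Thus $|x-y|\le st$, which proves (4).

For (b), (3) and (4) give $\{U_s\le2\}\subseteq(2C_0+4)B$. If $U_s(x)=t>2$, then convexity and $U_s(x_0)=1$ place $x_0+(x-x_0)/(t-1)$ in this set. Hence $|x|\le C_1t$.

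For (c), write
$$Z_s-Z=\int_1^\infty e^{-t}\big(\operatorname{vol}\{U_s\le t\}-\operatorname{vol}\{V\le t\}\big)\,dt .$$
By Steiner's formula, $\operatorname{vol}(K+\rho B)-\operatorname{vol}(K)$ is monotone in the convex set $K$. For $t\le\Lambda$, (3) and (4) therefore bound the difference of volumes by $Cst^d$. By (b), the range $t>\Lambda$ contributes at most $Ce^{-\Lambda/2}=C/n\le Cs$. Finally, $d_H^2(f,g_\gamma)\le\int|f-g_\gamma|\le2(Z_\gamma-Z)/Z_\gamma\le C\gamma$. ∎

Define the excess loss of the surrogate and its normalized version by
$$r=\mathcal L(g_\gamma)-\mathcal L^*,\qquad \beta=1+r/\gamma.$$
Lemma 4 shows that $0\le r\le C/\gamma$. The next result is the counterpart of the calibration theorem of Mohri and Muñoz Medina. It says that if the surrogate is nearly optimal, then $P$ has little mass where the surrogate is steep.

**Proposition 5 (calibration).** *For every $s>0$, $\ P(U_\gamma-U_s)_+\le C\beta s$.*

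*Proof.* For $s\le\gamma$ the left side is zero. For $\gamma<s\le1$, the density $g_s$ is log-concave, so $\mathcal L(g_s)\ge\mathcal L^*=\mathcal L(g_\gamma)-r$. By Lemma 4(c),
$$P(U_\gamma-U_s)\le r+\log(Z_s/Z_\gamma)\le r+Cs .$$
For $s>1$, the same bound follows from $PU_\gamma=r+\mathcal L^*-\log Z_\gamma\le r+C$. In both cases $r\le\beta s$. ∎

### 3.2 Piecewise affine approximation

We divide space into regions and the range of the loss into bands.

Let $Q_R=[-R,R]^d$ and $R_0=4(C_0+1)\Lambda$. Consider the radii $R=R_0,2R_0,4R_0,\dots$, stopping at the first one that is at least $n$. To each radius we attach the diameter $D=2\sqrt d\,R$, a region $A$ and an exponent $\alpha$:

- the *center*, $R=R_0$, has $A=Q_R$ and $\alpha=(d-1)/2$;
- a *shell*, $R>R_0$, has $A=Q_R\setminus Q_{R/2}$ and $\alpha=\max\{d-2,0\}/2$.

For $T=1,2,4,\dots$, let $\chi_T(t)=\min\{(t-T)_+,T\}$, so that $\sum_T\chi_T(t)=t-1$ for $t\ge1$. Since $U_\gamma\le D/\gamma$ on $A$, we only consider $T\le D/\gamma$. There are $O(\Lambda^2)$ pairs $(R,T)$.

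We will use the following theorem of Dudley (1974). If $K\subset\mathbb R^k$ is a nonempty compact convex set of diameter at most $D$ and $0<\theta\le1$, then some polytope with at most $C_k\theta^{-(k-1)/2}$ facets contains $K$ and lies within distance $\theta D$ of $K$.

On a shell, we will be able to apply this theorem in dimension $d-1$. The reason is that every $\ell\in\mathcal A$ touches $F$ in the center.

**Lemma 6.** *Fix $(R,T)$. Let $0<\theta\le1$, $\frac1{4n}\le v\le T$ and $s=\theta D/T$. There is a function $W_{\theta,v}\le F$, equal to a maximum of at most $C\Lambda^2\theta^{-\alpha}T/v$ affine functions, such that*
$$\chi_T(W_{\theta,v})\ge\chi_T(U_s)-v\quad\text{on }A.$$

*Proof.* Let $\rho=\theta D=sT$. For each of the $O(\Lambda)$ integer powers of two $L\in(v/D,2/\gamma]$, define
$$G_L=\max\{\ell\in\mathcal A:|\nabla\ell|\le L\}.$$
This function is convex and $L$-Lipschitz, and $1\le G_L\le F$.

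*Construction.* The *test cubes* are $Q_R$ itself for the center, and the $2d$ facets of $Q_{R/2}$ for a shell. The *test levels* are $0,v/3,2v/3,\dots,\bar t$, where $\bar t$ is the first multiple of $v/3$ that is at least $2T+\Lambda$.

Fix $L$, a test cube $\Gamma$ and a test level $t$, and let $K=\{z\in\Gamma:G_L(z)\le t\}$. We claim that $\{z\in\Gamma:G_L(z)>t+L\rho/6\}$ is covered by at most $C\theta^{-\alpha}$ convex subsets of $\Gamma\setminus K$. This is trivial if $K$ is empty or $\Gamma$ is a point. Otherwise, the points to be covered are at distance more than $\rho/6$ from $K$. It then suffices to apply Dudley's theorem in the affine hull of $\Gamma$, with accuracy $\rho/6$, and to take the part of $\Gamma$ strictly beyond each facet.

For each nonempty set $E$ of this cover, there is an affine function $\ell'\le G_L$ on $\mathbb R^d$ with $\ell'\ge t$ on $E$. Indeed, take a minimizer of $G_L$ on the closure of $E$, and the tangent function given by the first-order optimality condition there.

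Let $W_{\theta,v}$ be the maximum of the constant $1$ and of all these functions. There are $O(\Lambda T/v)$ test levels, so their number is as claimed. For every $L$ and every point $z$ of a test cube, one of them satisfies
$$\ell'\le G_L\ \text{ on }\mathbb R^d,\qquad \ell'(z)\ge\min\{\bar t,\ G_L(z)-L\rho/6-v/3\}.\tag{5}$$
To see this, use the largest test level strictly below $G_L(z)-L\rho/6$, or the constant $1$ if there is none.

*Accuracy.* Let $x\in A$. We may assume $U_s(x)>T+v$, since otherwise $\chi_T(U_s(x))\le v$. Let $\ell$ attain the maximum defining $U_s(x)$. Then $1+v<\ell(x)\le1+|\nabla\ell|D$, so one of our values $L$ satisfies $L/2<|\nabla\ell|\le L$. For this value,
$$G_L(x)\ge\ell(x)=U_s(x)(1+s|\nabla\ell|)\ge U_s(x)+L\rho/2.\tag{6}$$
It suffices to show that $W_{\theta,v}(x)\ge\min\{2T,U_s(x)-v\}$. In the center, this follows from (5) with $z=x$ and from (6).

In a shell, let $y$ be a contact point of a function attaining the maximum that defines $G_L(x)$. That function agrees with $G_L$ at both $x$ and $y$, so $G_L$ is affine on the segment $[y,x]$. Since $y\in Q_{R/8}$, the segment meets the boundary of $Q_{R/2}$ at a point $z=(1-\lambda)y+\lambda x$ with $\lambda\ge1/3$. Take $\ell'$ from (5).

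If $\ell'(z)\ge\bar t$, then $\ell'(z)\ge\Lambda\ge\ell'(y)$, and therefore $\ell'(x)\ge\ell'(z)\ge2T$. Otherwise, because $G_L-\ell'$ is affine and nonnegative on $[y,x]$,
$$(G_L-\ell')(x)\le3\,(G_L-\ell')(z)\le L\rho/2+v .$$
By (6), $\ell'(x)\ge U_s(x)-v$. ∎

### 3.3 Generalization bound

Let $\Omega$ be the event of the relative deviation bound in Appendix B (Lemma 13). It has probability at least $1-1/n$ and does not depend on $f$.

**Proposition 7.** *On $\Omega$, every $f\in\mathcal F_b$ and its surrogate $g_\gamma$ satisfy*
$$\mathcal L(g_\gamma)-\mathcal L^*\le2\big(\widehat{\mathcal L}(f)-\mathcal L^*\big)+C\Lambda^{d+13}\gamma .$$

We first prove a bound for a single region and a single band.

**Lemma 8.** *On $\Omega$, for every $f\in\mathcal F_b$ and every pair $(R,T)$,*
$$P\big[\chi_T(U_\gamma)\mathbf 1_A\big]\le P_n\big[\chi_T(F)\mathbf 1_A\big]+C\Lambda^{(d+9)/2}\gamma\sqrt\beta .$$

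*Proof.* Let $\theta$ range over $1,\frac12,\frac14,\dots$, down to the first value that is at most $\gamma/D$. Let $v$ range over those of $T,\frac T2,\frac T4,\dots$ that exceed $\frac1{4n}$. There are $O(\Lambda^2)$ pairs $(\theta,v)$.

For $0\le j\le J=\lceil\log_2n\rceil$, let $W_j$ be the maximum of the constant $1$ and of all $W_{\theta,v}$ such that
$$\theta^{-\alpha}T/v<2^j.\tag{7}$$
Then $W_j$ is a maximum of at most $C\Lambda^42^j$ affine functions. Put
$$u=\chi_T(U_\gamma)\mathbf 1_A,\qquad w_j=\chi_T(W_j)\mathbf 1_A,\qquad p_j(h)=P(u-w_j>h).$$
Note that $0=w_0\le w_1\le\dots\le w_J\le\chi_T(F)\mathbf 1_A$.

*Step 1: chaining.* Let $\tau_j=C\Lambda^52^j/n$ with $C\ge1$ sufficiently large, and let $\varphi_j(p)=\min\{p,\sqrt{p\tau_j}\}$. By Lemma 13, each set $E=\{w_{j+1}-w_j>h\}$ with $h>0$ satisfies $P_n(E)\ge P(E)-\varphi_j(P(E))$.

Both $\varphi_j(p)$ and $p-\varphi_j(p)$ are nondecreasing in $p$. The function $Y_j=\min\{u,w_{j+1}\}-\min\{u,w_j\}$ is nonnegative, and is at most both $w_{j+1}-w_j$ and $(u-w_j)_+$. Hence
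$$P_n(w_{j+1}-w_j)\ge\int_0^T\!\big[P(Y_j>h)-\varphi_j(P(Y_j>h))\big]dh\ \ge\ PY_j-\int_0^T\!\varphi_j(p_j(h))\,dh .$$
Since $\tau_J\ge1$, we also have $P(u-w_J)_+=\int_0^T\varphi_J(p_J(h))\,dh$. Summing over $j$ gives
$$Pu-P_nw_J\le\sum_{j=0}^J\int_0^T\varphi_j(p_j(h))\,dh.\tag{8}$$
We will show that, for all $j$ and all $h\in[1/n,T]$,
$$h\,\varphi_j(p_j(h))\le C\Lambda^{(d+5)/2}\gamma\sqrt\beta.\tag{9}$$
Inserting (9) into (8) proves the lemma, because $J$ and $\log(nT)$ are $O(\Lambda)$, and the range $h<1/n$ contributes at most $1/n$ to each integral.

*Step 2: use of calibration.* Fix $j$ and $h$. Take the grid value $v\in(h/4,h/2]$. Let $\theta$ be the smallest grid value satisfying (7), or $\theta=1$ if there is none, and set $s=\theta D/T$.

In both cases $w_j\ge\chi_T(U_s)-v$ on $A$. In the first case this is Lemma 6. In the second, $\chi_T(U_s)=0$ on $A$ by Lemma 4(a). Markov's inequality now gives
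$$h\,p_j(h)\le2\Delta,\qquad\text{where}\quad\Delta=P\big[(\chi_T(U_\gamma)-\chi_T(U_s))_+\mathbf 1_A\big].$$
If $\Delta\le\gamma$, then (9) holds, so assume $\Delta>\gamma$.

This forces $s>\gamma$ and hence $\theta>\gamma/D$. Thus $\theta/2$ is a grid value that violates (7), which gives $2^jh\le C\theta^{-\alpha}T$. By Proposition 5, $\Delta\le C\beta s=C\beta\theta D/T$. Therefore
$$\big(h\,\varphi_j(p_j(h))\big)^2\le h\,p_j(h)\cdot h\tau_j\le C\Lambda^5\beta\,\frac{D\theta^{1-\alpha}}{n}.$$
As $n=\gamma^{-\kappa}$, it remains to check that
$$D\theta^{1-\alpha}\le C\Lambda^d\gamma^{2-\kappa}.\tag{10}$$

*Step 3: the center.* Here $D\le C\Lambda$. If $\alpha\le1$, then (10) follows from $\kappa\ge2$. If $\alpha>1$, then $\theta>\gamma/D$ gives $D\theta^{1-\alpha}\le D^\alpha\gamma^{2-(d+1)/2}$, and (10) follows from $\kappa\ge(d+1)/2$.

*Step 4: a shell.* Here $P(A)\le(R/2)^{-q}$. We first show that $\theta\ge c\gamma$.

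- If $s\le1$, then $\Delta>0$ implies $U_s(x)<2T$ for some $x\in A$. Lemma 4(b) gives $R\le4C_1T$, so $\theta=sT/D\ge c\gamma$.
- If $s>1$, then $\gamma<\Delta\le TP(A)\le2T/R$, so $\theta>T/D\ge c\gamma$.

Next, $\chi_T(U_\gamma)-\chi_T(U_s)$ vanishes where $U_s\ge2T$. Elsewhere, by Lemma 4(a), it is at most $2Ts/\gamma=2\theta D/\gamma$. Hence $\gamma<\Delta\le C\theta D^{1-q}/\gamma$, that is, $D\le C(\theta/\gamma^2)^{q'-1}$. Since $c\gamma\le\theta\le1$,
$$D\theta^{1-\alpha}\le C\gamma^{2-2q'}\theta^{q'-\alpha}\le C\gamma^2\max\{\gamma^{-2q'},\ \gamma^{-q'-\alpha}\}.$$
We have $q'+\alpha=\frac d2+\frac1{q-1}$ for $d\ge2$, and $q'+\alpha=q'$ for $d=1$. Both $2q'$ and $q'+\alpha$ are thus at most $\kappa$, which proves (10). ∎

*Proof of Proposition 7.* Sum Lemma 8 over the $O(\Lambda^2)$ pairs $(R,T)$. A point outside all the regions has $|x|>n$. By Lemma 4(a) and (2),
$$P\big[U_\gamma\mathbf 1_{|x|>n}\big]\le Cn^{1-q}/\gamma\le C\gamma .$$
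Since $F\le V$, we obtain $PU_\gamma\le P_nV+C\Lambda^{(d+13)/2}\gamma\sqrt\beta$.

Add the inequality $\log Z_\gamma\le\log Z+C\gamma$ and subtract $\mathcal L^*$. With $H=C\Lambda^{(d+13)/2}$, this yields
$$r\le\widehat{\mathcal L}(f)-\mathcal L^*+H\sqrt{\gamma(\gamma+r)}\le\widehat{\mathcal L}(f)-\mathcal L^*+\tfrac12H^2\gamma+\tfrac12(\gamma+r).$$
As $r$ is finite, rearranging proves the claim. ∎

*Proof of Theorem 3.* Let $\Omega'$ be the intersection of $\Omega$ with the event of Lemma 2. Its complement has probability at most $C\gamma$.

The variable $\xi=\widehat{\mathcal L}(f^*)-\mathcal L^*$ has mean zero and is at least $-2b$. Consequently,
$$\mathbb E[\xi\mathbf 1_{\Omega'}]=-\mathbb E[\xi(1-\mathbf 1_{\Omega'})]\le C\gamma.$$
On $\Omega'$, let $\hat g$ be the surrogate of $\hat f$. Since $\widehat{\mathcal L}(\hat f)\le\widehat{\mathcal L}(f^*)$, Proposition 7 gives
$$\mathbb E\big[(\mathcal L(\hat g)-\mathcal L^*)\mathbf 1_{\Omega'}\big]\le C\Lambda^{d+13}\gamma.\tag{11}$$
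By Lemmas 1 and 4(c), $d_H^2(\hat f,f^*)\le C\gamma+2(\mathcal L(\hat g)-\mathcal L^*)$ on $\Omega'$. Outside $\Omega'$ the error is at most $2$. ∎

The proof also gives a guarantee for prediction under the log-loss.

**Corollary 9.** *Let $\hat g$ be the surrogate of $\psi(P_n)$ if $\psi(P_n)$ exists and lies in $\mathcal F_b$, and let $\hat g\propto e^{-|x|}$ otherwise. Then, for every $P\in\mathcal P$,*
$$\mathbb E\,\mathcal L(\hat g)-\min_{f\in\mathcal F}\mathcal L(f)\le C\,n^{-1/\kappa}(\log n)^{d+13}.$$

*Proof.* The default density is used with probability at most $C\gamma$, and its excess loss is at most $C$. Every surrogate has excess loss at most $C/\gamma$, so the complement of $\Omega$ contributes at most $C/(n\gamma)\le C\gamma$. The rest is (11). ∎

## 4 Lower bounds

**Theorem 10.** *For all $d\ge1$ and $q>1$ there are $\epsilon_0,c>0$ such that, for $\epsilon\le\epsilon_0$, every density estimator $\tilde f$ based on $n$ observations satisfies*
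$$\sup_{P\in\mathcal P(d,q,\epsilon)}\mathbb E\,d_H^2\big(\tilde f,\psi(P)\big)\ge c\,n^{-1/\kappa}.$$

By Lemma 1, the exponent of Corollary 9 is then also optimal among estimators with values in $\mathcal F$.

The proof uses two lemmas. The first describes a way to move mass without changing the projection. It is closely related to the convex-order property of $\psi$ noted by Dümbgen, Samworth and Schuhmacher (2011). The second is a form of Assouad's lemma.

**Lemma 11.** *Let $X$ have density $f\in\mathcal F$. Let $X'$ be integrable, with $\mathbb E[X'\mid X]=X$ and $\mathbb E[\log f(X')\mid X]=\log f(X)$. Then the law of $X'$ has projection $f$. Moreover, $\mathbb E|\omega\cdot(X'-\mathbb EX')|\ge\mathbb E|\omega\cdot(X-\mathbb EX)|$ for all $\omega$.*

*Proof.* The last claim is Jensen's inequality. For $g\in\mathcal F$, Jensen's and Gibbs' inequalities give
$$\mathbb E\log g(X')\le\mathbb E\log g(X)\le\mathbb E\log f(X)=\mathbb E\log f(X').\qquad∎$$

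**Lemma 12.** *Let $P_\sigma$, $\sigma\in\{0,1\}^N$, have projections $f_\sigma$, and let $E_1,\dots,E_N$ be disjoint measurable sets. Suppose that, whenever $\sigma$ and $\sigma'$ differ exactly in coordinate $i$,*
$$\int_{E_i}\big(\sqrt{f_\sigma}-\sqrt{f_{\sigma'}}\big)^2\ge\nu\qquad\text{and}\qquad \mathrm{TV}(P_\sigma,P_{\sigma'})\le\frac1{2n}.$$
*Then every estimator has expected squared Hellinger error at least $N\nu/8$ under some $P_\sigma$.*

*Proof.* For such a pair, the squared errors of any density on $E_i$ with respect to $f_\sigma$ and $f_{\sigma'}$ sum to at least $\nu/2$. The two laws of the sample are within total variation $1/2$. The average of the two expected errors on $E_i$ is therefore at least $\nu/8$. Average over $\sigma$ and sum over $i$. ∎

*Proof of Theorem 10.* We give one family for each term of (1). In each family, the $q$-th moments are bounded by a constant depending only on $d$ and $q$, and the densities $f_\sigma$ are bounded below by such a constant on a fixed ball. By the last claim of Lemma 11, a common rescaling then places the family in $\mathcal P(d,q,\epsilon_0)$. Rescaling commutes with $\psi$ and preserves Hellinger distances.

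Below, $\eta>0$ is small. For $M\ge1$, we let $\zeta_M$ be an independent variable equal to $M$ with probability $1/M$ and to $0$ otherwise.

We use the following standard family of convex bodies. For $k\ge2$, the unit ball of $\mathbb R^k$ contains $2N$ disjoint open caps of height $\eta$, with $N\asymp\eta^{-(k-1)/2}$. Each cap occupies a fraction $\nu\asymp\eta^{(k+1)/2}$ of the ball, so $N\nu\asymp\eta$. Arrange the caps in pairs, and let $K_\sigma$ be the ball with one cap of each pair removed, as selected by $\sigma$. All the bodies $K_\sigma$ have the same volume, which is at least half that of the ball.

*First term.* This term can dominate only if $d\ge2$. As in Kim and Samworth (2016), take $k=d$ and let $P_\sigma$ be uniform on $K_\sigma$. Neighboring distributions are within total variation $2\nu$. Apply Lemma 12 with $E_i$ the union of the $i$-th pair of caps and $\eta=cn^{-2/(d+1)}$. This gives a lower bound of order $n^{-2/(d+1)}$.

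*Second term.* We use a variant of the example of Barber and Samworth (2021). On $\mathbb R$, let $f_0$ be uniform on $[-1,1]$ and let $f_1\propto e^{-(|x|-1)_+/\eta}$. Then $d_H^2(f_0,f_1)\ge\eta/(1+\eta)$.

Given $X\sim f_\sigma$, define $X'$ as follows. If $|X|\le1$, let $X'\in\{-1,1\}$ have conditional mean $X$. Otherwise, let
$$X'=\operatorname{sgn}(X)\big(1+\zeta_M(|X|-1)\big),\qquad M=\eta^{-(q+1)/(q-1)}.$$
By Lemma 11, the law $P_\sigma$ of $X'$ has projection $f_\sigma$. Its $q$-th moment is at most $C(1+M^{q-1}\eta^{q+1})=2C$. By symmetry, $\mathrm{TV}(P_0,P_1)\le\eta/M=\eta^{2q'}$.

For $d>1$, append the same $d-1$ independent uniform coordinates to $X$ and $X'$. Lemma 12 with $N=1$ and $\eta=cn^{-1/(2q')}$ gives a lower bound of order $n^{-1/(2q')}$.

*Third term.* This term can dominate only if $d\ge3$. Take $k=d-1$. Let $X=S\cdot(1,Y)$, where $S$ has the Gamma distribution with shape $d$ and scale $1$, and $Y$ is independent and uniform on $K_\sigma$. The density $f_\sigma$ of $X$ is proportional to $e^{-x_1}$ on the closed convex cone generated by $\{1\}\times K_\sigma$. With $M=\eta^{-1/(q-1)}$, define
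$$X'=\begin{cases}\zeta_MX&\text{if }Y\text{ lies in one of the caps},\\ X&\text{otherwise.}\end{cases}$$
The function $\log f_\sigma$ is affine along each ray of the cone, including at the origin. By Lemma 11, the law $P_\sigma$ of $X'$ therefore has projection $f_\sigma$. Since $Y$ lies in a cap with probability $O(\eta)$, independently of $S$,
$$\mathbb E|X'|^q\le C(1+\eta M^{q-1})=2C.$$

The atom of $P_\sigma$ at the origin has the same mass for every $\sigma$. Neighboring distributions differ only on the cones over one pair of caps, with the origin removed. Each of these cones carries mass at most $2\nu/M$ under $P_\sigma$, so
$$\mathrm{TV}(P_\sigma,P_{\sigma'})\le2\nu/M\le C\eta^{\frac d2+\frac1{q-1}} .$$
On the union $E_i$ of these two cones, the projections still differ by at least $\nu$ in squared Hellinger distance. Lemma 12 applies with $\eta=cn^{-1/(\frac d2+\frac1{q-1})}$ and gives a lower bound of order $\eta$. ∎

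## 5 Conclusion

We determined the exponent at which the log-concave MLE converges to the log-concave projection, in every dimension and for every moment order $q>1$, and showed that it is minimax optimal. The upper bound needs no smoothness of the sampling distribution, because a nearly optimal surrogate is automatically calibrated.

Our result is sharp only in the exponent of $n$. We did not optimize the power of the logarithm, and we did not track the dependence of the constants on $d$, $q$ and $\epsilon$.

## References

M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47, 1993.

R. F. Barber and R. J. Samworth. Local continuity of log-concave projection, with applications to estimation under model misspecification. *Bernoulli*, 27, 2021.

T. Carpenter, I. Diakonikolas, A. Sidiropoulos and A. Stewart. Near-optimal sample complexity bounds for maximum likelihood estimation of multivariate log-concave densities. *COLT*, 2018.

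M. Cule and R. Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electronic Journal of Statistics*, 4, 2010.

M. Cule, R. Samworth and M. Stewart. Maximum likelihood estimation of a multi-dimensional log-concave density. *Journal of the Royal Statistical Society B*, 72, 2010.

C. R. Doss and J. A. Wellner. Global rates of convergence of the MLEs of log-concave and s-concave densities. *Annals of Statistics*, 44, 2016.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

L. Dümbgen, R. Samworth and D. Schuhmacher. Approximation by log-concave distributions, with applications to regression. *Annals of Statistics*, 39, 2011.

Q. Han. Set structured global empirical risk minimizers are rate optimal in general dimensions. *Annals of Statistics*, 49, 2021.

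S. Hart and N. Nisan. The root of revenue continuity. arXiv:2507.15735, 2025.

A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *Annals of Statistics*, 44, 2016.

G. Kur, Y. Dagan and A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315, 2019.

M. Mohri and A. Muñoz Medina. Learning algorithms for second-price auctions with reserve. *Journal of Machine Learning Research*, 17(74), 2016. arXiv:1310.5665.

## Appendix A. Proof of Lemma 2

We use the following envelope bound (Kim and Samworth, 2016, Theorem 2). There are $a_d,b_d>0$ such that every $f\in\mathcal F$ with mean zero and identity covariance satisfies $f(x)\le e^{b_d-a_d|x|}$.

Call a distribution $Q$ *regular* if $Q|x|\le2$ and $Q|\omega\cdot x-t|\ge\epsilon/4$ for all unit vectors $\omega$ and all $t\in\mathbb R$. Every $P\in\mathcal P$ is regular, since
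$$\epsilon\le\mathbb E|\omega\cdot(X-\mathbb EX)|\le2\,\mathbb E|\omega\cdot X-t|.\tag{12}$$
Taking $t=0$ also shows that $\epsilon\le2$.

Let $Q$ be regular, and let $f=\psi(Q)$ have mean $\mu$ and covariance $\Sigma$. Comparing $f$ with the density proportional to $e^{-|x|}$, and then applying the envelope bound, gives
$$C\ge Q(-\log f)\ge\tfrac12\log\det\Sigma-b_d+a_d\,Q\big|\Sigma^{-1/2}(x-\mu)\big|.\tag{13}$$
If $\lambda^2$ is the smallest eigenvalue of $\Sigma$, the right side is at least $d\log\lambda-b_d+a_d\epsilon/(4\lambda)$. Hence $\lambda\ge c$. Inequality (13) then bounds the largest eigenvalue of $\Sigma$, and in turn $Q|x-\mu|$ and $|\mu|$. The envelope bound now gives $f\in\mathcal F_b$ and $|Q(-\log f)|\le b$ for a suitable constant $b$.

It remains to show that $P_n$ is regular with probability at least $1-C\gamma$. If $h\ge0$ and $Ph^q\le4^q$, then truncation at $n^{1/q}$ and (2) give
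$$\mathbb E|P_nh-Ph|\le\sqrt{n^{1/q-1}Ph}+2P(h-n^{1/q})_+\le Cn^{-1/(2q')}\le C\gamma.$$
Apply this to $h(x)=|x|$, and to $h(x)=|\omega\cdot x-t|$ for $(\omega,t)$ in a finite $\epsilon/24$-net of $\{|\omega|=1\}\times[-3,3]$. By Markov's inequality, with probability at least $1-C\gamma$, all these empirical means are within $\epsilon/8$ of their expectations.

On this event, $P_n|x|\le2$. For $|t|\le3$, (12) gives $P_n|\omega\cdot x-t|\ge\epsilon/2-\epsilon/8-3\epsilon/24=\epsilon/4$. For $|t|>3$, the same quantity is at least $1\ge\epsilon/4$. ∎

## Appendix B. Relative deviation lemma

**Lemma 13.** *With probability at least $1-1/n$, the following holds for every $N\ge1$, every pair $(R,T)$, every $h>0$, and all functions $W,W'$ that are maxima of at most $N$ affine functions. The set $E=\{x\in A:\chi_T(W'(x))-\chi_T(W(x))>h\}$ satisfies*
$$P_n(E)\ge P(E)-\sqrt{P(E)\,\frac{CN\log n}{n}}.$$

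*Proof.* The claim is trivial for $N>n$. Fix $N\le n$ and $(R,T)$. The sets $E$ are described by $k=2N(d+1)+1$ real parameters, namely $h$ and the coefficients of the affine functions.

For a fixed point $x$, each of $\chi_T(W(x))$ and $\chi_T(W'(x))$ equals one of $N+2$ affine functions of the parameters, and pairwise comparisons decide which one. Membership of $x$ in $E$ is thus determined by the signs of $O(N^2)$ affine functions of the parameters. A collection of $m$ affine functions on $\mathbb R^k$ has at most $(2m+1)^k$ sign patterns. The growth function $\Pi$ of this class of sets therefore satisfies $\log\Pi(2n)\le CN\log n$.

Vapnik's relative deviation inequality (Anthony and Shawe-Taylor, 1993) states that
$$\mathbb P\Big[\exists E:\ P(E)-P_n(E)>\delta\sqrt{P(E)}\Big]\le4\,\Pi(2n)\,e^{-n\delta^2/4}.$$
Take $\delta^2=CN\log n/n$ with $C$ large, and apply a union bound over $N\le n$ and the $O(\Lambda^2)$ pairs $(R,T)$. ∎
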